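# The Exact Minimax Error of Simultaneously Low-Rank and Sparse Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) often assumes that the $p\times T$ parameter matrix has rank at most $r$ and at most $q$ nonzero entries. Mei, Cao and Sun bounded the estimation error in this model by interpolating between a low-rank bound and a sparse bound. In this paper, we determine the optimal error, including its leading constant. Let $d=\max(p,T)$ and $m=\min(p,T)$. For every rank and every $q=o(d^2)$, the minimax squared error with $n$ isotropic Gaussian samples per task is
$$(1+o(1))\frac{\sigma^2}{n}\Big[rd\,\rho\Big(\frac q{rd}\Big)+2r\log\frac mr\Big],$$
where $\rho$ is the classical minimax risk of a sparse scalar mean. This holds under a sample size condition that allows $n\ll p$, and the estimator needs neither $r$ nor $q$. The convex program with both the trace norm and the $\ell_1$-norm attains the exact constant when $r\ll q\ll rd$. For square matrices with $rp\le q\ll p^2$, sparsity halves the error of low-rank estimation.

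## 1 Introduction

Multi-task learning estimates several related predictors together, so that structure shared by the tasks can compensate for small samples. Low rank expresses that a few factors drive all tasks. Sparsity expresses that most coefficients vanish. Tasks that form clusters with separate feature sets have both structures.

Mei, Cao and Sun [15] penalize the parameter matrix by the sum of the two corresponding norms. For feature covariance $\Sigma$ and noise variance $\sigma^2$, their Theorem 1 states a squared error of order
$$\min(r,q)\,(p+T)\,\frac{\sigma^2\sigma_{\max}(\Sigma)}{\sigma_{\min}(\Sigma)^2\sqrt n},\tag{1}$$
and its proof uses $n>16(p+T)$. Related bounds for the same penalty appear in [5, 17]. Exact constants are known for sparsity alone [9, 13, 19], and a lower bound with an explicit constant is known for low rank alone [8]. These results do not determine how much the two assumptions are worth together.

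We answer this question with three results:

- We find the minimax error up to a factor $1+o(1)$ for all ranks and all $q=o(d^2)$, and attain it without knowing $r$ or $q$.
- We give a finite-sample bound for the estimator of [15] whose leading constant is optimal when $r\ll q\ll rd$.
- We show that sparse matrices of rank $r$ are locally close to a short list of affine spaces of dimension $rd$. General matrices of rank $r$ have $r(p+T-r)$ degrees of freedom.

## 2 Notations and Preliminaries

For matrices, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and trace norms. The entrywise $\ell_1$-norm is $\|\cdot\|_1$, and $\|\cdot\|_0$ counts nonzero entries. For vectors, $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants.

We use the model of [15]. Task $t\le T$ provides
$$y_t=X_t^\top w_t^*+b_t,\qquad b_t\sim\mathcal N(0,\sigma^2I_n),$$
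where $X_t\in\mathbb R^{p\times n}$ has i.i.d. $\mathcal N(0,\Sigma)$ columns. All designs and noises are independent, and $\sigma$ is known. The matrix $W^*=[w_1^*,\dots,w_T^*]$ belongs to
$$\Theta=\{W:\operatorname{rank}(W)\le r,\ \|W\|_0\le q\}.$$
Without loss of generality, $1\le r\le\min(q,m)$ and $q\le pT$. We write
$$s=\min(q,p),\qquad n_0=s\log\frac{ep}s+\log T,\qquad Q(\Delta)=\frac1n\sum_t\|X_t^\top\Delta_t\|^2.$$
Note that $n_0\ge\log(ed)$. A *line* is a column if $p\ge T$ and a row otherwise, so there are $m$ lines of length $d$.

For independent $\theta\sim\pi$ and $g\sim\mathcal N(0,1)$, define
$$\operatorname{mmse}(\pi)=\inf_f\mathbb E(f(\theta+g)-\theta)^2,\qquad \rho(\delta)=\sup\{\operatorname{mmse}(\pi):\pi(\theta\ne0)\le\delta\}.$$
The function $\rho$ is concave and nondecreasing, and it equals $1$ for $\delta\ge1$. It is classical [2, 9] that
$$\rho(\delta)\sim2\delta\log(1/\delta)\quad\text{as }\delta\to0.\tag{2}$$

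We also use the *direct model* $Y=W^*+G$, where $G$ has i.i.d. $\mathcal N(0,1)$ entries. Estimators may be randomized. An independent Brownian bridge turns $Y$ into a path $Y_u=uW^*+B_u$, $0\le u\le1$, with $B$ a standard Brownian motion. Its increments *split* $Y$ into independent observations whose inverse noise variances sum to one. In upper bounds, $o_P$ and $O_P$ are uniform over the parameter and may depend on a fixed $\varepsilon$.

## 3 Problem Formulation

We seek the smallest error that an estimator can guarantee over $\Theta$ with high probability. Define
$$\Phi=rd\,\rho\Big(\frac q{rd}\Big)+2r\log\frac mr .$$

**Theorem 1.** *Consider any sequence of problems with $q/d^2\to0$, and fix $\varepsilon\in(0,1)$.*

*(a) If $\Sigma=I$ and $n/n_0\to\infty$, there is an estimator, not depending on $r$ or $q$, such that*
$$\sup_{W^*\in\Theta}P\Big(\|\hat W-W^*\|_F^2>(1+\varepsilon)\frac{\sigma^2\Phi}n\Big)\to0.$$

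*(b) Under the same conditions,*
$$\inf_{\hat W}\sup_{W^*\in\Theta}P\Big(\|\hat W-W^*\|_F^2>(1-\varepsilon)\frac{\sigma^2\Phi}n\Big)\to1.$$

*(c) Let $\Sigma\succ0$ be arbitrary and unknown. If $n\ge2p$ and $\log T=o(n)$, the conclusion of (a) holds with the denominator $n$ replaced by $\sigma_{\min}(\Sigma)(\sqrt n-\sqrt p)^2$.*

All proofs are in the appendix. Since $\Phi\le3rd$, part (c) improves (1) by a factor of order at least $\sqrt n$, under a weaker sample size condition.

The first term of $\Phi$ is the cost of estimating $q$ nonzero entries inside $r$ known lines. The second is the cost of finding those lines. The class $\Theta$ contains many other patterns, including block-diagonal ones, and the theorem shows that they add nothing to first order. Two extreme cases illustrate the formula.

- **When $q=o(rd)$,** we have $\Phi\sim2q\log(rd/q)+2r\log(m/r)$. Sparsity alone gives $2q\log(pT/q)$, which can be larger by an unbounded factor.
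- **When $rd\le q=o(d^2)$,** we have $\Phi\sim rd$. With low rank alone, the minimax expected error in the direct model is at least $r(p+T-r-1)$ [8, Theorem 9]. For $p=T$ this is asymptotically twice as large.

The formula does not extend to dense matrices. If $p=T$, $r=o(p)$ and $q\ge\delta p^2$ for a fixed $\delta>0$, the bound of [8] on a $p\times\lfloor\delta p\rfloor$ block already gives expected error at least $(1+\delta-o(1))\Phi$.

We next consider the convex program of [15]:
$$\hat W\in\arg\min_W\ \frac1{nT}\sum_t\|y_t-X_t^\top w_t\|^2+\lambda_1\|W\|_1+\lambda_2\|W\|_*.\tag{3}$$

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Let $\Sigma=I$, $q\le rd$, $\varepsilon\in(0,1/2)$ and $n\ge C\varepsilon^{-6}n_0$. Take $\lambda_i=2\sigma\mu_i/(T\sqrt n)$, where*
$$\mu_1=(1+2\varepsilon)\sqrt{2\log(erd/q)},\qquad\mu_2=C_0\big(\sqrt{q/r}+\sqrt{\log(ed)}\big).$$
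*With probability at least $1-C/d$,*
$$\|\hat W-W^*\|_F\le\frac\sigma{\sqrt n}\Big[(1+6\varepsilon)\sqrt{2q\log\frac{erd}q}+C\sqrt q+C\sqrt{r\log(ed)}\Big].$$
*In the direct model, the minimizer of $\frac12\|Y-W\|_F^2+\mu_1\|W\|_1+\mu_2\|W\|_*$ satisfies this bound without the factor $\sigma/\sqrt n$.*

## 4 Estimation Algorithm

Three ranges of $q$ call for different estimators. Validation then removes the need to know $r$ and $q$.

### 4.1 Mixture Method for $q=O(r)$

In this range, the rank mainly restricts the support.

**Lemma 1.** *The matrices in $\Theta$ have at most $e^h$ distinct supports, where*
$$h=q\log d+r\log(m/r)+q\log(q/r)+Cq.$$

**Lemma 2.** *Let $Y=\theta+G$, where $\theta$ lies in one of at most $e^h$ known subspaces of dimension at most $q$, and $1\le q=o(h)$. For fixed $\varepsilon\in(0,1)$, some estimator satisfies*
$$\|\hat\theta-\theta\|^2\le\big(2(1-\varepsilon)^{-2}+o_P(1)\big)h.$$

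When $q=O(r)$, Eq (2) gives $2h\sim\Phi$.

### 4.2 Convex Method for $r\ll q\ll rd$

Put $u=q/r$, so that $u\to\infty$ and $d/u\to\infty$. Then
$$\frac{r\log(ed)}{q\log(erd/q)}=\frac1u+\frac{\log u}{u\log(ed/u)}\to0.$$
Hence the bracket in Theorem 2 equals $(1+6\varepsilon+o(1))\sqrt\Phi$.

### 4.3 Projection Method for $q\gtrsim rd$

A sparse matrix can have a few dense rows and a few dense columns. The proof of the next lemma shows that these must share the rank $r$, and that the rest of the matrix has few parameters.

**Lemma 3.** *Let $p=T=d$, $0<\gamma\le1/2$, $r\le\gamma d$ and $q\le\gamma^2d^2$. For every matrix $W^0$ and every $R>0$, there is a list of at most $\exp(C\gamma rd\log(1/\gamma))$ affine spaces, each of dimension at most $rd$, such that every $W\in\Theta$ with $\|W-W^0\|_F\le R$ is within distance $2\gamma R$ of one of them.*

The following algorithm works in the direct model, after padding $Y$ to size $d\times d$ with independent noise. Its scalar rule $f$ comes from Lemma 5(b), with $\delta=\lim\min(1,q/(rd))$.

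**Algorithm 1: Project, denoise and select**

*Input:* $Y,r,q$ and $\varepsilon<1/4$. Set $\gamma=\max(r,\sqrt q)/d$ and $\nu=(1-2\varepsilon)^{-1/2}$.

1. Split $Y$ into $Y^1,Y^2,Y^3$, with noise variances $1/\varepsilon,\nu^2,1/\varepsilon$.
2. Let $W^0$ be a best rank-$r$ approximation of $Y^1$. Form the list of Lemma 3 with $R=9\sqrt{rd/\varepsilon}$.
3. For each listed space, let $Z$ be the projection of $Y^2$ onto it. Let $c_e$, indexed by matrix positions $e$, be the diagonal entries of the orthogonal projector onto its direction space. Form the candidate with entries $\nu\sqrt{c_e}\,f\big(Z_e/(\nu\sqrt{c_e})\big)$, using $Z_e$ when $c_e=0$.

*Output:* the candidate closest to $Y^3$.

## 5 Related Work

Besides [15], two works are closest to ours. Richard, Savalle and Vayatis [17] study the combined penalty in the direct model. For Gaussian noise, their bound in terms of $r$ and $q$ has order $\min\{rd,q\log(pT)\}$. Chen and Ye [5] prove an oracle inequality for a design shared by all tasks. Our work differs in two ways:

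- These analyses divide the noise between the two penalties in fixed proportions. Theorem 2 divides it by thresholding.
- They bound the error of one estimator. Theorem 1 gives matching upper and lower bounds over all estimators.

Optimal rates under row or row-and-column sparsity, which are different constraints, are studied in [3, 21]. Oymak et al. [16] show that combining norms cannot reduce the number of measurements below order $\min(q,rd)$ for certain sparse low-rank matrices. This is compatible with our logarithmic and constant gains. Our high-probability formulation of minimaxity follows Su and Candès [19].

Several tools are borrowed. The use of thresholding to reduce the spectral norm of noise comes from covariance thresholding [7]. Lemma 2 is a continuous-time form of the progressive mixture rule [4, 22], using the calculation behind Duncan's identity [10]. Sparse row and column bases are used in [12] to count matrices over finite fields. Warren's theorem is applied to sparse factorizations in [17], and covers of polynomial images are studied in [23]. Lemma 5 follows the classical compactification argument of [1].

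## 6 Conclusion and Future Work

We determined the minimax error of low-rank and sparse MTL for all $q=o(d^2)$, and showed that the program (3) attains it when $r\ll q\ll rd$. Our estimators for the other two ranges, and our adaptive estimator, use exhaustive search. We do not know whether polynomial time suffices there. The exact constants for dense matrices and for a given non-isotropic covariance are also left open.

## 7 Appendix

### 7.1 Proof of Theorem 1

We begin with four auxiliary lemmas.

**Lemma 4.** *(a) Let $\Sigma=I$, $n\ge Cn_0$ and $\eta=C\sqrt{n_0/n}$. With probability at least $1-1/d$, for all $t$ and all $2s$-sparse $v$,*
$$\Big|\frac{\|X_t^\top v\|^2}n-\|v\|^2\Big|\le\eta\|v\|^2,\qquad\Big|\frac{\|b_t\|}{\sigma\sqrt n}-1\Big|\le\eta.$$

*(b) Let $n\ge2p$, $d\to\infty$ and $\log d=o(n)$. Let $\omega_-$ and $\omega_+$ be the smallest and largest eigenvalues among all $X_tX_t^\top$. Given the designs, the data can simulate $W^*+\sigma G/\sqrt{\omega_-}$, and can be simulated from $W^*+\sigma G/\sqrt{\omega_+}$. With probability tending to one,*
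$$\omega_-\ge(1-o(1))\sigma_{\min}(\Sigma)(\sqrt n-\sqrt p)^2,\qquad\omega_+\le(1+o(1))\sigma_{\max}(\Sigma)(\sqrt n+\sqrt p)^2.$$

*Proof.* For $k\le n$, the singular values of a standard Gaussian $k\times n$ matrix lie within $\sqrt k+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [6]. Union bounds over tasks, and over supports in (a), give all the inequalities.

The least squares estimates are sufficient, and their laws are $\mathcal N(w_t^*,\sigma^2(X_tX_t^\top)^{-1})$. Both simulations therefore follow by adding independent Gaussian noise. □

**Lemma 5.** *Fix $\delta\in(0,1]$ and $\varepsilon>0$.*

*(a) Some compactly supported $\pi$ has $\pi(\theta\ne0)<\delta$ and $\operatorname{mmse}(\pi)\ge(1-\varepsilon)\rho(\delta)$.*

*(b) Some Lipschitz $f$ has risk $\mathcal R(\theta)=\mathbb E(f(\theta+g)-\theta)^2$ satisfying*
$$(1-\delta)\mathcal R(0)+\delta\sup_\theta\mathcal R(\theta)\le(1+\varepsilon)\rho(\delta).$$

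*Proof.* (a) Take a nearly optimal prior $\pi$. Let $\pi_j$ equal $(1-1/j)\pi$ restricted to $[-j,j]$, with the remaining mass placed at zero. The posterior means converge pointwise to that of $\pi$. Fatou's lemma gives $\liminf_j\operatorname{mmse}(\pi_j)\ge\operatorname{mmse}(\pi)$.

(b) Consider $f(y)=y+\psi(y)$ with $\psi\in C_c^\infty(\mathbb R)$. The risk is convex in $\psi$ and extends continuously to $\theta=\pm\infty$, with value $1$. The priors on $[-\infty,\infty]$ with mass at least $1-\delta$ at zero form a compact convex set. By the minimax theorem, it suffices to show that each has infimal average risk at most $\rho(\delta)$.

Write such a prior as $(1-\alpha)\pi$ plus mass $\alpha$ at infinity. Since $C_c^\infty$ is dense in $L^2$ of the observation's law, the infimum is $(1-\alpha)\operatorname{mmse}(\pi)+\alpha$. By concavity of mmse, this is at most
$$\liminf_{j\to\infty}\operatorname{mmse}\big((1-\alpha)\pi+\alpha\mathcal N(0,j)\big)\le\rho(\delta).\qquad\square$$

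**Lemma 6.** *Let $Y=\theta+\nu G$ and $\varepsilon\in(0,1)$. Let $a_j$ be finitely many fixed candidates, with weights satisfying $\sum_je^{-x_j}\le1$. If $\hat\jmath$ minimizes $\|Y-a_j\|^2+2\nu^2x_j/\varepsilon$, then with probability at least $1-e^{-x}$, for all $j$,*
$$(1-\varepsilon)\|a_{\hat\jmath}-\theta\|^2\le(1+\varepsilon)\|a_j-\theta\|^2+4\nu^2(x_j+x)/\varepsilon.$$

*Proof.* With that probability, a union bound gives, for all $j$,
$$|2\nu\langle G,a_j-\theta\rangle|\le2\nu\|a_j-\theta\|\sqrt{2(x_j+x)}\le\varepsilon\|a_j-\theta\|^2+2\nu^2(x_j+x)/\varepsilon.$$
Expand the criterion at $\hat\jmath$ and at $j$, and compare. □

**Lemma 7.** *Let $F$ be a polynomial map of degree at most $4$ from $\mathbb R^v$ to a Euclidean space, and let $0<\gamma\le1/2$. The points of its image with norm at most $R$ have a $\gamma R$-net of size $\exp(Cv\log(1/\gamma))$.*

*Proof.* We may take $R=1$ and $v\ge1$. By Warren's theorem [20, 11], $\ell\ge v$ polynomials of degree at most $4$ in $v$ variables have at most $(32e\ell/v)^v$ sign patterns. Hence the half-spaces $\{(z,z_0):\langle z,F(x)\rangle+z_0>0\}$, indexed by $x$, have VC dimension $V\le Cv$.

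For $a,b$ in the unit ball, the angle between $(a,1)$ and $(b,1)$ has sine at least $\|a-b\|/2$. The corresponding half-spaces thus differ on a set of Gaussian measure at least $\|a-b\|/(2\pi)$.

By Haussler's theorem [14], a family of VC dimension $V$ whose members differ pairwise in probability at least $\alpha$ has size at most $e(V+1)(2e/\alpha)^V$. With $\alpha=\gamma/(2\pi)$, this bounds every $\gamma$-separated subset. A maximal such subset is a net. □

We now prove the lemmas of Section 4.

*Proof of Lemma 1.* View a support as a bipartite graph without isolated vertices, with $a$ vertices on the side of size $d$ and $b$ on the side of size $m$. Each connected component contributes at least one to the rank. Hence $a,b\le q$ and $a+b\le q+r$.

Since $a\log(er/a)\le r$, we have $\log\binom da\le a\log(d/r)+r$, and similarly for $\binom mb$. Using $d\ge m\ge r$,
$$\log\binom da+\log\binom mb\le q\log\frac dr+r\log\frac mr+2r.$$
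There are at most $(q+1)^2$ pairs $(a,b)$. Given the vertices, there are at most $(eq)^q$ ways to choose at most $q$ edges from at most $q^2$ positions. Multiplying these counts proves the lemma. □

*Proof of Lemma 2.* Split $Y$ into $Y'=\theta+G'/\sqrt\varepsilon$ and an independent path $Y_u=u\theta+B_u$, $0\le u\le\tau$, where $\tau=1-\varepsilon$. Let $P_E$ denote the orthogonal projector onto $E$. Let $\pi$ be the uniform mixture of $\mathcal N(P_EY',P_E)$ over the given subspaces. Let $\theta_u$ be the posterior mean under $\pi$ given the path up to time $u$, and set
$$\hat\theta=\frac1\tau\int_0^\tau\theta_u\,du.$$

Define $\Lambda_u=\int\exp(\langle a-\theta,B_u\rangle-u\|a-\theta\|^2/2)\,\pi(da)$. Then $d\Lambda_u=\Lambda_u\langle\theta_u-\theta,dB_u\rangle$, so Itô's formula gives
$$\log\Lambda_\tau=M-V/2,\qquad M=\int_0^\tau\langle\theta_u-\theta,dB_u\rangle,\quad V=\int_0^\tau\|\theta_u-\theta\|^2du.$$
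Keep only a mixture component with $\theta\in E$, and apply Jensen's inequality:
$$\log\Lambda_\tau\ge-h+\langle P_EY'-\theta,B_\tau\rangle-\tfrac12\big(\|P_EY'-\theta\|^2+q\big)=-h-O_P(q).$$
Also $\mathbb E\exp(\varepsilon M-\varepsilon^2V/2)\le1$, so $M\le\varepsilon V/2+O_P(1)$. Together these give $(1-\varepsilon)V\le2h+O_P(q)$. Finally, $\|\hat\theta-\theta\|^2\le V/\tau$ by convexity. □

*Proof of Lemma 3.* Fix $W\in\Theta$ with $\|W-W^0\|_F\le R$. Let $\mathcal I$ and $\mathcal J$ be the sets of rows and columns with more than $\gamma d$ nonzero entries. Then $|\mathcal I|,|\mathcal J|\le\gamma d$.

Let $k=\operatorname{rank}(W_{\cdot,\mathcal J^c})$, and let $A\in\mathbb R^{d\times k}$ consist of $k$ independent columns of this submatrix. Each column of $A$ has at most $\gamma d$ nonzero entries. We examine three blocks that partition $W$.

- **Block $(\cdot,\mathcal J)$.** Projecting onto the column space of $A$ gives $W_{\cdot,\mathcal J}=A\Gamma+E$ with $\operatorname{rank}(E)\le r-k$. Write the orthogonal projector onto the row space of $E$ as $P'=VV^\top$, with $V\in\mathbb R^{|\mathcal J|\times(r-k)}$.
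- **Block $(\mathcal I,\mathcal J^c)$.** Its rank is at most $k$. Write the orthogonal projector onto its column space as $P=UU^\top$, with $U\in\mathbb R^{|\mathcal I|\times k}$.
- **Block $(\mathcal I^c,\mathcal J^c)$.** Choose a basis among its rows and pad it with zero rows to a matrix $B$ with $k$ rows. Each row of $B$ has at most $\gamma d$ nonzero entries. The block equals $A_{\mathcal I^c,\cdot}\Lambda B$ for some $\Lambda\in\mathbb R^{k\times k}$.

On these blocks define the orthogonal projector
$$\Pi(Z)=\big(Z_{\cdot,\mathcal J}P',\ PZ_{\mathcal I,\mathcal J^c},\ 0\big).$$
Its rank is at most $d(r-k)+dk=rd$. The residual $F=(\mathrm{Id}-\Pi)(W-W^0)$ has norm at most $R$, and equals
$$\Big((A\Gamma-W^0_{\cdot,\mathcal J})(I-VV^\top),\ \ -(I-UU^\top)W^0_{\mathcal I,\mathcal J^c},\ \ A_{\mathcal I^c,\cdot}\Lambda B-W^0_{\mathcal I^c,\mathcal J^c}\Big).$$

There are at most $(r+1)(e/\gamma)^{(2r+2)\gamma d}$ choices of $k,\mathcal I,\mathcal J$ and the supports of $A,B$. For each choice, the last display is a polynomial map of degree at most $4$ in the free entries of $A,B,\Gamma,\Lambda,U,V$. There are at most $5\gamma rd$ such entries. Lemma 7 gives a net containing some $\hat F$ with $\|\hat F-F\|_F\le\gamma R$.

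A volume bound on the spectral-norm unit balls for $U$ and $V$ gives a net of at most $(C/\gamma)^{\gamma rd}$ pairs of orthogonal projectors, with ranks at most $k$ and $r-k$. One pair is within $\gamma$ of $(P,P')$ in spectral norm. The resulting $\hat\Pi$ has rank at most $rd$ and is within $\gamma$ of $\Pi$ in operator norm. Hence
$$\|W-W^0-\hat F-\hat\Pi(W-W^0)\|_F\le2\gamma R.$$
The spaces $W^0+\hat F+\operatorname{range}(\hat\Pi)$ form the required list. □

The last lemma gives the lower bound when $q=o(rd)$.

**Lemma 8.** *Let $\Sigma=I$, $n/n_0\to\infty$ and $q=o(rd)$, and fix $\varepsilon\in(0,1)$. There is a prior on $\Theta$ under which every estimator satisfies*
$$\|\hat W-W^*\|_F^2\ge(1-\varepsilon-o_P(1))\,\sigma^2\Phi/n.$$

*Proof.* **The prior.** Take $r$ disjoint groups of $K=\lfloor m/r\rfloor$ lines. Assign to each group an integer $k\in\{\lfloor q/r\rfloor,\lceil q/r\rceil\}$, with total $q$. In each line of the group, mark $k$ disjoint blocks of $L=\lfloor d/k\rfloor$ positions. Note that $L\to\infty$.

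Independently in each group, choose one line uniformly, and then one position uniformly in each of its blocks. Give these positions the value $a\sigma/\sqrt n$, where
$$a^2=2(1-\varepsilon)\big(\log L+k^{-1}\log K\big).$$
Then $W^*\in\Theta$. By (2), its squared norm is a deterministic number $D\sim(1-\varepsilon)\sigma^2\Phi/n$.

**Reduction to one entry.** Call a pair (group, block index) a *slot*. We claim that, uniformly over slots, the expected posterior probability of the slot's true position tends to zero.

Assume the claim, and let $W'$ be a conditionally independent posterior draw. Then $\mathbb E\langle W^*,W'\rangle=o(D)$ and $0\le\langle W^*,W'\rangle\le D$. For any data-dependent matrix $U$ with $\|U\|_F=1$,
$$\mathbb E\langle U,W^*\rangle^2\le\mathbb E\big\|\mathbb E[W^*\otimes W^*\mid\text{data}]\big\|_F\le\big(\mathbb E\langle W^*,W'\rangle^2\big)^{1/2}=o(D).$$
Take $U$ parallel to $\hat W$. The lemma then follows from $\|\hat W-W^*\|_F^2\ge D-\langle U,W^*\rangle^2$.

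**Likelihoods.** To prove the claim, take any sequence of slots. The expected posterior probability of the truth is the expected sum of squared posterior probabilities. By Jensen's inequality, revealing part of $W^*$ can only increase it.

Below we reveal everything except a set $S^*$ of $j=O(1)$ positions, and subtract the revealed part from the responses. For $e=(i,t)$, let $x_e$ be row $i$ of $X_t$, and put $Z_e=\langle x_e,y_t\rangle/(\sigma\sqrt n)$. By Lemma 4(a), the log-likelihood of a candidate $S$ is, up to a common constant,
$$a\sum_{e\in S}Z_e-\frac{ja^2}2+o_P(a^2),\tag{4}$$
uniformly in $S$. The same lemma gives $Z_e=a(1+o_P(1))$ for $e\in S^*$.

Given $S^*$ and the residual responses, the other $Z_e$ equal $\kappa_tg_e$, where the $g_e$ are independent standard normals and $\kappa_t=\|y_t\|/(\sigma\sqrt n)$. Since $a^2\le4\log d=o(n)$, we have $\max_t|\kappa_t-1|=o_P(1)$. Passing to subsequences leaves two cases.

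**Case 1: $\lim a^2/(2\log L)<1$.** Reveal the chosen line and all other slots, so that $j=1$. One of the $L-1$ false positions has $Z_e\ge(1-o_P(1))\sqrt{2\log L}$. By (4), its likelihood divided by that of the truth tends to infinity in probability.

**Case 2: $\lim a^2/(2\log L)\ge1$.** Since $K\le d\le2kL$,
$$\varepsilon-o(1)\le\frac{\log K}{k\log L}\le\frac1k+o(1).$$
Thus $K\to\infty$, and we may assume that $k$ is constant. Reveal all other groups, so that $j=k$.

In each block of the true line, $\sum_e\exp(aZ_e)\le\exp(a^2+o_P(a^2))$. For the false positions this follows from Markov's inequality and $\log L\le(1+o(1))a^2/2$. So all candidates in the true line together have likelihood at most $\exp(ka^2/2+o_P(a^2))$.

Put $b=a\sqrt{(1-\varepsilon/2)/(1-\varepsilon)}$. Then $LP(g\ge b)\to0$. A given false line therefore has some $g_e\ge b$ in every block with probability at least $(cLe^{-b^2/2}/b)^k$. These events are independent across lines, and
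$$(K-1)\big(cLe^{-b^2/2}/b\big)^k\ge\tfrac12(c/b)^k(KL^k)^{\varepsilon/2}\to\infty.$$
With probability tending to one, some false line thus contains a candidate with log-likelihood at least $kab-ka^2/2-o_P(a^2)$. Since $b/a>1$ is fixed, the posterior probability of the true line tends to zero. This proves the claim. □

We can now give the proof of Theorem 1.

*Proof.* The assumption $q=o(d^2)$ forces $d\to\infty$. Every subsequence has a further subsequence in one of three ranges:

- (A) $q=O(r)$;
- (B) $q/r\to\infty$ and $q=o(rd)$;
- (C) $\min(1,q/(rd))\to\delta>0$.

In each range, $\log(2q)=o(\Phi)$. In range (C), $\Phi\sim\rho(\delta)rd$ and $r=o(d)$. Also $p=O(s)$ there, so $n/n_0\to\infty$ implies $p+\log d=o(n)$. It suffices to obtain factors $1+O(\varepsilon)$ for small $\varepsilon$.

**Upper bounds with $r,q$ known.** We treat both the direct model and the regression model of (a). We show in each range that the minimax failure probability tends to zero. It then tends to zero along the whole sequence.

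In range (A), Lemmas 1 and 2 settle the direct model. For regression, condition on designs satisfying Lemma 4(a). Apply Lemma 2 to the responses divided by $\sigma$, whose mean is $\theta(W^*)=(X_t^\top w_t^*/\sigma)_t$. Differences of matrices in $\Theta$ have $2s$-sparse columns. Thus $\theta(W)\mapsto W$ is Lipschitz on $\theta(\Theta)$, with constant $\sigma/\sqrt{(1-\eta)n}$. Kirszbraun's theorem extends this map to the whole Euclidean space with the same constant. Applying the extension to $\hat\theta$ gives the bound.

In range (B), use Theorem 2 and Section 4.2.

In range (C), Lemma 4(b) reduces regression to the direct model, and we run Algorithm 1. Here $\gamma\to0$. The optimality of $W^0$ gives
$$\|W^0-W^*\|_F\le2\sqrt{2r}\,\|Y^1-W^*\|_2\le R$$
with probability tending to one. On this event, some listed space is within $o(\sqrt{rd})$ of $W^*$. Choose such a space using only $Y^1$ and $W^*$, and condition on $Y^1$. For this space,
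$$Z=W^*+\nu\Pi G+E,\qquad\|E\|_F=o(\sqrt{rd}),$$
where $\Pi$ projects onto its direction space. Moreover, $(\Pi G)_e\sim\mathcal N(0,c_e)$, with $0\le c_e\le1$ and $\sum_ec_e\le rd$.

Write $\alpha=\mathcal R(0)$ and $\beta=\sup\mathcal R$. If $E$ were zero, the candidate's expected squared error would be
$$\nu^2\sum_{c_e>0}c_e\,\mathcal R\Big(\frac{W_e^*}{\nu\sqrt{c_e}}\Big)\le\nu^2\big[\alpha rd+(\beta-\alpha)\min(q,rd)\big]\le\nu^2(1+\varepsilon+o(1))\Phi.$$
The candidate is a Lipschitz function of $Z$, with a constant depending only on $f$. By Gaussian concentration, its error norm fluctuates by $O_P(1)$. Restoring $E$ changes this norm by $o(\sqrt{rd})$. There are $e^{o(rd)}$ candidates, so Lemma 6 with equal weights bounds the output's squared error by $(1+O(\varepsilon)+o_P(1))\Phi$.

**Adaptation.** Hold out $n'=\lceil\varepsilon n\rceil$ samples per task. For each of the at most $d^3$ admissible pairs $(r',q')$, apply to the remaining samples an estimator whose worst-case failure probability for that pair is within $1/d$ of the infimum. The candidate for the true pair has squared error at most $(1+O(\varepsilon))\sigma^2\Phi/n$, with probability tending to one.

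Select with Lemma 6 on the held-out responses, using weights $3\log(2q')$. These are admissible because $\sum_{q'}q'(2q')^{-3}<1$. Since $\log d=o(n')$, a chi-square union bound gives
$$\|X_t'^\top v\|^2=(1+o_P(1))\,n'\|v\|^2$$
simultaneously for every $t$ and the $t$-th error column $v$ of every candidate. Here $X_t'$ is the held-out design. Selection therefore costs a factor $1+O(\varepsilon)$ and an additive $O_P(\sigma^2\log(2q)/n)$, which is $o_P(\sigma^2\Phi/n)$. This proves (a).

In the direct model, split $Y$ with inverse variances $1-\varepsilon$ and $\varepsilon$, and select in the same way. The assumptions of (c) imply $\log d=o(n)$, so Lemma 4(b) proves (c).

**Lower bound.** Lemma 8 covers ranges (A) and (B). In range (C), Lemma 4(b) reduces the claim to the direct model.

Fill $r$ lines with i.i.d. entries from the prior $\pi$ of Lemma 5(a). The matrix lies in $\Theta$ with probability tending to one. We count only the loss on these lines, and clip the estimator to the convex hull of the support of $\pi$. Neither step increases the loss.

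Given the data, the loss is a sum of $rd$ independent bounded variables. Its conditional mean is at least the sum of the posterior variances. By the law of large numbers, that sum is $(\operatorname{mmse}(\pi)+o_P(1))rd$. Chebyshev's inequality then bounds the loss below by $(1-\varepsilon-o_P(1))\Phi$. This proves (b). □

### 7.2 Proof of Theorem 2

*Proof.* Rescale so that $\sigma=\sqrt n$. Let $\Delta=\hat W-W^*$, let $S$ be the support of $W^*$, and put $\tau=\sqrt{2\log(erd/q)}$. Multiplying (3) by $T/2$ and using first-order optimality gives
$$Q(\Delta)\le\langle Z,\Delta\rangle+\mu_1(\|W^*\|_1-\|\hat W\|_1)+\mu_2(\|W^*\|_*-\|\hat W\|_*),\tag{5}$$
where $Z=[X_1b_1,\dots,X_Tb_T]/n$. We can write $Z=GD$, with $G$ standard Gaussian and $D=\operatorname{diag}(\|b_t\|/n)$. On the event of Lemma 4(a), $\eta\le c\varepsilon^3$ and $\|D\|_2\le1+\varepsilon$.

**Splitting the noise.** Let $\tilde H_{ij}=\operatorname{sign}(G_{ij})(|G_{ij}|-\tau)_+$, and let $H$ be $\tilde H$ with the entries in $S$ set to zero. We have $\mathbb E\tilde H_{ij}^2\le e^{-\tau^2/2}\le q/(rd)$. Each row or column norm of $\tilde H$ is $1$-Lipschitz in $G$ and has mean at most $\sqrt{q/r}$.

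Seginer's theorem [18] bounds the expected spectral norm of a matrix with i.i.d. centered entries by a constant times the sum of its expected largest row norm and expected largest column norm. With Jensen's inequality and Gaussian concentration, it gives
$$\mathbb E\|H\|_2\le\mathbb E\|\tilde H\|_2\le C\big(\sqrt{q/r}+\sqrt{\log(ed)}\big).$$
The norms $\|H\|_2$ and $\|G_S\|_F$ are also $1$-Lipschitz in $G$. For large $C_0$, with probability at least $1-C/d$,
$$\|HD\|_2\le\mu_2,\qquad\|Z_S\|_F\le C\big(\sqrt q+\sqrt{\log(ed)}\big).$$
The entries of $Z_{S^c}-HD$ are at most $(1+\varepsilon)\tau$ in absolute value. Therefore
$$\langle Z,\Delta\rangle\le\|Z_S\|_F\|\Delta\|_F+(1+\varepsilon)\tau\|\Delta_{S^c}\|_1+\mu_2\|\Delta\|_*.$$

**The basic inequality.** The standard decompositions of the two norms [15, Lemmas 6 and 7] give
$$\|W^*\|_1-\|\hat W\|_1\le\sqrt q\,\|\Delta\|_F-\|\Delta_{S^c}\|_1,$$
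$$\|\Delta\|_*+\|W^*\|_*-\|\hat W\|_*\le2\sqrt{2r}\,\|\Delta\|_F.$$
Substituting into (5), we obtain
$$Q(\Delta)+\varepsilon\tau\|\Delta_{S^c}\|_1\le A\|\Delta\|_F,\qquad A=(1+2\varepsilon)\tau\sqrt q+C\sqrt q+C\sqrt{r\log(ed)}.\tag{6}$$
The function $u\log(ed/u)$ increases on $[1,d]$, so $r\log(ed)\le q\tau^2/2$. Hence $A\le C\tau\sqrt q$, and (6) implies $\|\Delta\|_1\le C\varepsilon^{-1}\sqrt q\,\|\Delta\|_F$.

**Bounding $Q$ below.** We show that $Q(\Delta)\ge(1-\varepsilon)\|\Delta\|_F^2$. If $s=p$, this follows directly from Lemma 4(a).

Otherwise $s=q$. Split any $v\in\mathbb R^p$ into blocks $v^{(j)}$ of $q$ coordinates, in decreasing order of magnitude. Then $\sum_j\|v^{(j)}\|\le\|v\|+\|v\|_1/\sqrt q$. Applying Lemma 4(a) to each pair of blocks yields
$$\|X_t^\top v\|^2/n\ge\|v\|^2-\eta\big(\|v\|+\|v\|_1/\sqrt q\big)^2.$$
Summing over tasks gives
$$Q(\Delta)\ge(1-2\eta)\|\Delta\|_F^2-2\eta\|\Delta\|_1^2/q\ge(1-C\eta/\varepsilon^2)\|\Delta\|_F^2\ge(1-\varepsilon)\|\Delta\|_F^2.$$

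By (6), $\|\Delta\|_F\le A/(1-\varepsilon)$. Since $(1+2\varepsilon)/(1-\varepsilon)\le1+6\varepsilon$, the stated bound follows. In the direct model the same argument applies with $D=I$ and $Q(\Delta)=\|\Delta\|_F^2$. □
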